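# The Exact Restricted Isometry Threshold of Collet–Eckmann Logistic Sensing Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—A chaotic sensing matrix is an $M\times N$ array filled, column by column, with samples of one orbit of the Logistic map. We determine how many rows it needs for the Restricted Isometry Property (RIP) of order $s$ with constant $\delta$. We assume that the map satisfies the Collet–Eckmann condition, that the initial state follows the invariant law, and that the sampling distance is a multiple of the period of the attractor. When $s\to\infty$ and $N/s\to\infty$, there is a sharp threshold at $M=s\log(N/s)/I(\delta)$, where $I$ is determined by the power spectrum and the sub-gaussian constant of the sequence. For the parameter $r=4$ and $0<\delta<1$, this threshold equals that of Gaussian and Bernoulli matrices at every sampling distance, including one. We also show that without the Collet–Eckmann condition the failure probability cannot be exponentially small.**

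***Index Terms*—Compressive Sensing, Chaos, Logistic Map, Sharp Threshold.**

## I. INTRODUCTION

Compressive Sensing recovers an $s$-sparse vector $u\in\mathbb R^N$ from $M<N$ linear measurements $\Phi u$. The usual guarantee of recovery is the following property [10].

*Definition 1.1:* The isometry constant $\delta_s(\Phi)$ is the least $\delta\ge0$ such that
$$(1-\delta)\|u\|^2\le\|\Phi u\|^2\le(1+\delta)\|u\|^2$$
for all $s$-sparse $u$. We say that $\Phi$ has RIP of order $s$ with constant $\delta$ if $\delta_s(\Phi)\le\delta$.

Gaussian and Bernoulli matrices have RIP with $M=O(s\log(N/s))$ rows [6]. In the Gaussian case, Bah and Tanner [4] gave explicit upper bounds on $\delta_s$. Sharp asymptotics were found by Cai, Jiang and Li [9] for slowly growing $s$ and vanishing $\delta$, and by Dong, Jiang, Pham and Yao [13] for fixed $s$. For some classes of dependent entries, inequalities for quadratic forms [1], [5] give RIP with unspecified constants.

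Yu, Barbot, Zheng and Sun [21] filled $\Phi$ with every $d$-th point of an orbit of $z\mapsto4z(1-z)$. Their main theorem asserts RIP with $M=O(s\log(N/s))$ and failure probability $2e^{-cM}$. Its proof treats the samples as approximately independent, for which they take $d=15$, and its inequalities become exact only as $d\to\infty$. Later work extracts exactly independent signs from an orbit [14], or studies correlated samples numerically [15].

In this paper we keep $d$ fixed and analyze the dependent entries themselves. The main contribution, Theorem 3.1, is the limit of $\delta_s(\Phi)$ for every Collet–Eckmann parameter, when $s\to\infty$, $N/s\to\infty$ and $M$ is proportional to $s\log(N/s)$. It replaces the unspecified constant of [21] by the best possible one. Theorem 3.2 shows that the Collet–Eckmann parameters are exactly those for which RIP can hold with exponentially small failure probability. Throughout, the initial state is random and the orbit is computed exactly.

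Section II develops the statistical properties of the sequence. Section III states and proves the theorems. Section IV compares the threshold with that of random matrices, and Section V concludes.

## II. CHAOTIC SEQUENCE AND ITS STATISTICAL PROPERTY

Consider
$$z_{n+1}=f(z_n),\qquad f(z)=rz(1-z),\qquad 0<r\le4 .$$
The map is *Collet–Eckmann* (CE) if $\liminf_n n^{-1}\log|(f^n)'(f(1/2))|>0$. This holds for $r=4$, and for almost every $r$ without an attracting cycle [3]. In this section $f$ is CE. Constants $C,c>0$ may depend on $r$, $d$ and any other fixed parameter.

### A. Distribution

The map has a unique absolutely continuous invariant probability. It is carried by a cycle of $p$ intervals, on each of which $f^p$ is mixing. For $r=4$ we have $p=1$. Let $\mathcal I$ be one of these intervals and $\mu$ the normalized measure on it. Its density is bounded below on some interval.

Fix a multiple $d$ of $p$, draw $z_0$ from $\mu$, and set
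$$x_k=(z_{kd}-\bar z)/\varsigma,\tag{1}$$
where $\bar z$ and $\varsigma^2$ are the mean and variance of $\mu$. The sequence $x$ is bounded and stationary.

The system $(f^p,\mu)$ is a factor of a mixing Young tower with exponential tails [7], [19, Cor. B]. We use two known consequences.

**(F1) Spectral gap [20].** The system $(f^d,\mu)$ is a factor, through a map $\pi$, of a probability preserving system whose transfer operator $\mathcal L$ acts on a complex Banach space $\mathcal B$. This space contains the constants and embeds continuously in $L^1$. For some $\theta\in(0,1)$, all $h\in\mathcal B$ and all Lipschitz $\varphi$,
$$\Big\|\mathcal L^nh-\int h\Big\|\le C\theta^n\|h\|,\qquad \|(\varphi\circ\pi)h\|\le C(\|\varphi\|_\infty+\operatorname{Lip}\varphi)\|h\|.$$

**(F2) Concentration [12].** If $K=K(x_0,\dots,x_n)$ is $L_k$-Lipschitz in $x_k$ for each $k$, then
$$\Pr[|K-EK|>t]\le2\exp\Big(-ct^2\Big/\sum_k L_k^2\Big).$$

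### B. Correlations

Let $\gamma_k=E(x_0x_{|k|})$. By (F1), $|\gamma_k|\le C\theta^{|k|}$. Write $\Gamma=(\gamma_{j-k})$, and $\Gamma_M$ for its $M\times M$ section. For a finitely supported complex vector $a$, put $\langle a,x\rangle=\sum a_kx_k$ and $Z(a)=Ee^{\langle a,x\rangle}$. The *power spectrum* and the *sub-gaussian constant* are
$$S(\omega)=\sum_{k\in\mathbb Z}\gamma_ke^{2\pi ik\omega},\qquad \sigma^2=\sup_{a\text{ real},\,a\ne0}\frac{2\log Z(a)}{\|a\|^2}.$$
Letting $a\to0$ gives $\Gamma\preceq\sigma^2$, so $0\le S\le\sigma^2$. The next lemma, proved by the Nagaev–Guivarc'h perturbation method, shows in particular that $\sigma<\infty$.

*Lemma 2.1:* Let $\psi(a)=\sum_k\min(|a_k|^2,|a_k|^3)$. For complex $a$,
$$\log|Z(a)|\le\tfrac12\operatorname{Re}(a^T\Gamma a)+C\psi(a).$$
For real $a$, also $\log Z(a)\ge\frac12a^T\Gamma a-C\psi(a)$.

*Proof:* Use the equivalent norm $|\int h|+\sup_{n\ge0}\theta^{-n}\|\mathcal L^n(h-\int h)\|$. In this norm $\mathcal L$ contracts functions of mean zero by the factor $\theta$. Put $\phi=(\pi-\bar z)/\varsigma$ and $\mathcal L_yh=\mathcal L(e^{y\phi}h)$. Then $Z(a)=\int\mathcal L_{a_n}\cdots\mathcal L_{a_0}1$.

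Fix a small $\rho>0$, and let $b$ be $a$ with its entries of modulus above $\rho$ set to zero. Starting from $h_{-1}=1$, define
$$c_t=\int\mathcal L_{b_t}h_{t-1},\qquad h_t=\mathcal L_{b_t}h_{t-1}/c_t=1+g_t,\qquad m_t=|b_t|+\|g_{t-1}\|.$$
As long as $\|g_{t-1}\|\le1$, Taylor expansion gives
$$c_t=1+b_t\int\phi g_{t-1}+\tfrac12b_t^2+O(|b_t|^2m_t),\qquad g_t=\mathcal L(g_{t-1}+b_t\phi)+O(|b_t|m_t).$$
Thus $\|g_t\|\le\theta\|g_{t-1}\|+C|b_t|$. For small $\rho$ the induction continues, and $\sum m_t^3\le C\|b\|_3^3$.

The remainder in $g_t$ has mean zero. Iterating the recursion and using $\int\phi\,\mathcal L^k\phi=\gamma_k$, we get
$$\log c_t=\tfrac12b_t^2+\sum_{k<t}\gamma_{t-k}b_kb_t+O\Big(m_t\sum_{k\le t}\theta^{t-k}m_k^2\Big).$$
Since $Z(b)=\prod c_t$, it follows that $\log Z(b)=\frac12b^T\Gamma b+O(\|b\|_3^3)$.

The operator $\mathcal L_{b_t}/c_t$ sends $h_{t-1}$ to $h_t$. It sends a function $g$ of mean zero to $\beta h_t+g'$, where $|\beta|\le C\rho\|g\|$, $\int g'=0$ and $\|g'\|\le(\theta+C\rho)\|g\|$. Hence all products of consecutive operators $\mathcal L_{b_t}/c_t$ are uniformly bounded.

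Write $\mathcal L_{a_t}=\mathcal L_{b_t}(1+D_t)$, where $\|D_t\|\le e^{C|a_t-b_t|}-1$. Expanding the product gives
$$|Z(a)|\le|Z(b)|\prod_t(1+C\|D_t\|)\le|Z(b)|e^{C\|a-b\|_1}.$$
For real $a$, boundedness of $x$ gives $Z(a)\ge Z(b)e^{-C\|a-b\|_1}$. Finally, each of $\|b\|_3^3$, $\|a-b\|_1$ and $|a^T\Gamma a-b^T\Gamma b|$ is $O(\psi(a))$. ∎

The constant $\sigma^2$ also describes rare events of arbitrarily large size.

*Lemma 2.2:* Fix $\epsilon\in(0,1)$. For all large $V_0$ there is a real vector $a$, of length $O(V_0)$, such that $V=\sigma^2\|a\|^2=V_0+O(1)$ and
$$\Pr[\langle a,x\rangle\ge(1-\epsilon)V]\ge e^{-(1/2+2\epsilon)V}.$$

*Proof:* Choose $a^0$ with $\log Z(a^0)>(1-\epsilon^2/2)\sigma^2\|a^0\|^2/2$, and let $\mathcal M$ be its product of operators. Fix a small $\eta>0$. If $h$ is real, $\int h=1$ and $\|h-1\|\le\eta$, then $\int\mathcal Mh\ge Z(a^0)-\eta\|\mathcal M\|$. For a large fixed $q$, the function $\mathcal L^q\mathcal Mh/\int\mathcal Mh$ is again within $\eta$ of $1$.

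Repeating $a^0$ with gaps of $q$ zeros therefore gives a vector $a$ of the required size with $\log Z(a)\ge(1-\epsilon^2/2)V/2$. Also $\log Z((1\pm\epsilon)a)\le(1\pm\epsilon)^2V/2$. Under the law with density $e^{\langle a,x\rangle}/Z(a)$, Chernoff's inequality shows that $|\langle a,x\rangle-V|\le\epsilon V$ with probability at least $1-2e^{-\epsilon^2V/4}$. The original probability of this event is at least $\frac12Z(a)e^{-(1+\epsilon)V}$. ∎

### C. Statistical independence

We need two forms of independence. The first concerns distant times.

*Lemma 2.3:* Let $\Xi:\mathcal I^n\to[0,1]$ be $L_j$-Lipschitz in its $j$-th variable, with $L_j\ge1$. For $t_1<\dots<t_n$,
$$\Big|E\,\Xi(z_{t_1d},\dots,z_{t_nd})-\int\Xi\,d\mu^{\otimes n}\Big|\le C\sum_{j<n}L_j\theta^{(t_{j+1}-t_j)/3}.$$

*Proof:* Interpolate linearly in the first variable on a grid with $R$ equal cells. The error is at most $L_1/R$. Each of the $R+1$ hat functions has Lipschitz norm $O(R)$. By (F1), making the first variable independent then costs $O(R^2\theta^{t_2-t_1})$. Take $R=\lceil\theta^{-(t_2-t_1)/3}\rceil$, integrate out this variable, and repeat. ∎

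The second form needs no separation in time. Let $M\to\infty$. Call a pair $(b,a)$ of complex vectors *admissible* if
$$\|a\|^2+\|b\|^2=O(M),\qquad\|b\|_\infty=o(1),\qquad b^T\Gamma a=o(M).$$
If $R\to\infty$ slowly enough, such a pair satisfies
$$\big|Z(\zeta b+a)e^{-\zeta^2b^T\Gamma b/2}\big|\le e^{CM}\qquad(\zeta\in\mathbb C,\ |\zeta|\le R).\tag{2}$$
Indeed, by Lemma 2.1 the logarithm of the left side is at most
$$C\|a\|^2+|\zeta||b^T\Gamma a|+C|\zeta|^3\|b\|_\infty\|b\|^2.$$
The next lemma turns (2) into a comparison between $\zeta=1$ and $\zeta$ near $0$.

*Lemma 2.4:* Let $F$ be entire, with $|F|\le e^{CM}$ on $|\zeta|\le R$, where $R\to\infty$. With $\eta=1/\log R$,
$$|F(1)|\le e^{o(M)}\Big(e^{-CM}+\max_{-\eta\le\tau\le\eta}|F(\tau)|\Big).$$

*Proof:* Apply Hadamard's three circles theorem to $F(\eta(y+y^{-1})/2)$ on $1\le|y|\le R$. The inner circle maps to $[-\eta,\eta]$, and $\zeta=1$ corresponds to some $y\le2/\eta$. The outer circle therefore has weight at most $\log(2/\eta)/\log R=o(1)$. ∎

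## III. CHAOTIC SENSING MATRIX

Following [21], we fill the matrix column by column:
$$\Phi=\frac1{\sqrt M}\,(x_{i+jM})_{0\le i<M,\ 0\le j<N}.\tag{3}$$
For $r=4$ this is the matrix of [21], up to sign. Define
$$\ell(\lambda)=-\frac12\int_0^1\log(1-\lambda S(\omega))\,d\omega,\qquad I(\delta)=\sup_{0\le\lambda<\sigma^{-2}}\Big\{\frac{\lambda(1+\delta)}2-\ell(\lambda)\Big\}.\tag{4}$$
Since $\int S=1$, the function $I$ is a convex increasing bijection of $[0,\infty)$.

***Theorem 3.1:*** Let $f$ be CE, let $d$ be a fixed multiple of $p$, and let $z_0$ have law $\mu$. Suppose that
$$s\to\infty,\qquad N/s\to\infty,\qquad s\log(N/s)/M\to\alpha\in(0,\infty).$$
Then $\delta_s(\Phi)\to I^{-1}(\alpha)$ in probability. More precisely, for fixed $\delta>0$:

- (i) if $\alpha<I(\delta)$, then eventually $\Pr[\delta_s(\Phi)>\delta]\le e^{-cM}$ for some $c>0$;
- (ii) if $\alpha>I(\delta)$, then $\Pr[\delta_s(\Phi)\le\delta]\to0$.

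***Theorem 3.2:*** Let $0<r\le4$ and $0<\delta<1$.

- (i) Suppose $f$ is CE, with $d$ and $z_0$ as above. There is $c>0$ such that $\Pr[\delta_s(\Phi)>\delta]\le2e^{-cM}$ whenever $1\le s\le N$ and $s\log(eN/s)\le cM$.
- (ii) Suppose $f$ is not CE. Fix any $d\ge1$, any constants $\bar z$ and $\varsigma>0$ in (1), and any law of $z_0$ whose density is bounded below on some interval. Then, for $N\ge2$,
$$\limsup_{M\to\infty}M^{-1}\log\Pr[\delta_2(\Phi)>\delta]=0.$$

*Remark 3.3:* With $\max S$ in place of $\sigma^2$, formula (4) is the large deviation rate for the energy of a Gaussian process [8]. The further restriction on $\lambda$ reflects a second way to violate RIP: many columns may show the same rare pattern on a few rows. The sub-gaussian constant plays a related role for the largest eigenvalue of Wigner matrices [2].

We prepare the proofs with some notation and two lemmas. Put $Y_u=\sqrt M\Phi u$, so that $\langle\xi,Y_u\rangle=\langle u\otimes\xi,x\rangle$. A subscript $T$ restricts a vector to a set $T$ of rows. For a standard Gaussian vector $g$ we have $e^{\lambda\|y\|^2/2}=E_ge^{\sqrt\lambda\langle g,y\rangle}$. The definition of $\sigma$ therefore gives
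$$Ee^{\lambda\|(Y_u)_T\|^2/2}\le(1-\lambda\sigma^2)^{-|T|/2}\qquad(\|u\|\le1,\ 0\le\lambda<\sigma^{-2}).\tag{5}$$
By Szegő's theorem, locally uniformly in $|\lambda|<\sigma^{-2}$,
$$\det(1-\lambda\Gamma_M)^{-1/2}=e^{M\ell(\lambda)+o(M)}.\tag{6}$$

*Lemma 3.4:* Let $M\to\infty$, with $N$ arbitrary. Let $u=v+w$, where $\|u\|\le1$, the supports of $v$ and $w$ are disjoint, $v$ has a bounded number of nonzero entries, and $\|w\|_\infty\to0$. Put $\Sigma=\|w\|^2\Gamma_M$.

(a) If $A\succeq0$, $\|A\|=O(1)$ and $\limsup\sigma^2\|w\|^2\|A\|<1$, then
$$Ee^{Y_w^TAY_w/2}\le e^{o(M)}\det(1-A\Sigma)^{-1/2}.$$

(b) Fix $0<|\lambda|<\sigma^{-2}$. With $B=\lambda(1-\lambda\Sigma)^{-1}$ and $\Psi=e^{-Y_v^TBY_v/2}$,
$$E\big[\Psi e^{\lambda\|Y_u\|^2/2}\big]\le e^{o(M)}\det(1-\lambda\Sigma)^{-1/2}.$$

*Proof:* Below, $T$ ranges over all row sets up to a suitable size $o(M)$. There are $e^{o(M)}$ such sets. All error terms are uniform in the variables of integration.

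*Step 1: a Gaussian integral.* Let $G\sim N(0,\Sigma)$ be independent of the orbit. We claim that
$$\Psi\,E_Ge^{\lambda\|(Y_v+G)_{T^c}\|^2/2}=e^{o(M)}\det(1-\lambda\Sigma)^{-1/2}.\tag{7}$$
If $P$ is the coordinate projection on $T^c$, the expectation equals
$$\det(1-\lambda P\Sigma P)^{-1/2}\exp\Big(\tfrac12\sum_{n\ge0}\lambda^{n+1}Y_v^TP(\Sigma P)^nY_v\Big).$$
By interlacing, removing $P$ changes the determinant by a factor $e^{O(|T|)}$. It changes the $n$-th term of the series by $O_n(|T|)$, because $\|Y_v\|_\infty=O(1)$ and $\Sigma$ has bounded absolute row sums. The terms are $O(M|\lambda\sigma^2|^n)$, so (7) follows.

*Step 2: linearizing $\Psi$.* We have $e^{-CM}\le\Psi\le e^{CM}$ and $\Psi=E_ge^{\langle(-B)^{1/2}g,Y_v\rangle}$, where the square root is imaginary if $\lambda>0$. Restrict this integral to $\|g\|^2\le C_1M$ and call the result $\tilde\Psi$. It is real by symmetry. For large $C_1$, Cauchy–Schwarz gives $\Psi/2\le\tilde\Psi\le2\Psi$.

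Now $\tilde\Psi$ is a mixture, of mass at most one, of functions $e^{\langle a',x\rangle}$ with $\|a'\|^2+\|a'\|_1=O(M)$. If $(b,a)$ is admissible, so is $(b,a+a')$, since $|b^T\Gamma a'|\le C\|b\|_\infty\|a'\|_1$. By (2),
$$\big|E[\tilde\Psi e^{\langle\zeta b+a,x\rangle}]\,e^{-\zeta^2b^T\Gamma b/2}\big|\le e^{CM}\qquad(|\zeta|\le R).\tag{8}$$
For real $a$ and $b$, the function $\tau\mapsto\log E[\tilde\Psi e^{\langle\tau b+a,x\rangle}]$ is convex and has modulus $O(M)$ on $[-1,1]$. So it varies by $o(M)$ on $[-\eta,\eta]$, and Lemma 2.4 yields
$$E[\Psi e^{\langle b+a,x\rangle}]\le e^{b^T\Gamma b/2+o(M)}E[\Psi e^{\langle a,x\rangle}].\tag{9}$$

*Step 3: splitting the rows.* Choose integers $k\to\infty$ with $4^k\le\min(\|w\|_\infty^{-1/2},M^{1/4})$. Let $\xi\in\mathbb R^M$ satisfy $\|\xi\|^2\le C_2M$. The symmetric matrix $\bar\gamma_{ii'}=\sum_l|\gamma_{i-i'+lM}|$ has bounded row sums, so
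$$\sum_{j\ge0}\ \sum_{|\xi_i|\le2^j<|\xi_{i'}|}\bar\gamma_{ii'}|\xi_i\xi_{i'}|\le2\sum_{i,i'}\bar\gamma_{ii'}\xi_{i'}^2=O(M).$$
For some $j\in(k,2k]$ the inner sum is $O(M/k)$. Put $T=\{i:|\xi_i|>2^j\}$, which has size $o(M)$, and
$$b=w\otimes\xi_{T^c},\qquad a=v\otimes\xi_{T^c}+u\otimes\xi_T.$$
This pair is admissible. Indeed, the inner sum bounds $|b^T\Gamma(u\otimes\xi_T)|$, and $\|v\otimes\xi_{T^c}\|_1=O(M)$.

Pairs of distinct columns contribute at most $\|\xi_{T^c}\|_\infty^2\sum_l|l\gamma_l|=O(\sqrt M)$ to $b^T\Gamma b$. Hence $b^T\Gamma b=\xi_{T^c}^T\Sigma\xi_{T^c}+O(\sqrt M)$, and (9) gives
$$E[\Psi e^{\langle\xi,Y_u\rangle}]\le e^{o(M)}\sum_Te^{\xi_{T^c}^T\Sigma\xi_{T^c}/2}\,E\big[\Psi e^{\langle\xi_{T^c},Y_v\rangle+\langle\xi_T,Y_u\rangle}\big].\tag{10}$$

*Step 4: positive forms.* For (a), take $v=0$ and $\xi\sim N(0,A)$. For (b) with $\lambda>0$, take $\xi\sim N(0,\lambda\,\mathrm{Id})$. In both cases we must bound the average over $\xi$ of the left side of (10). That side is at most $e^{CM+\sigma^2\|u\|^2\|\xi\|^2/2}$, so the region $\|\xi\|^2>C_2M$ contributes at most $1$ when $C_2$ is large.

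In case (a), a summand of (10) is at most $e^{\xi^TQ\xi/2}$, where $Q=P\Sigma P+\sigma^2\|w\|^2(1-P)$. Its average is $\det(1-AQ)^{-1/2}$. Since $0\preceq Q\preceq\sigma^2\|w\|^2$ and $Q-\Sigma$ has rank at most $2|T|$, interlacing proves (a).

In case (b), average first over $\xi_{T^c}$ with the orbit fixed. This produces the left side of (7). What remains is $Ee^{\lambda\|(Y_u)_T\|^2/2}$, which is $e^{o(M)}$ by (5).

*Step 5: $\lambda<0$.* Let the $\xi_i$ be independent $N(0,|\lambda|)$ variables, each replaced by zero when its modulus exceeds $2^k$. Their characteristic function $\chi$ satisfies, uniformly in $y$,
$$e^{\lambda y^2/2}\le\chi(y)\le\min\{1,e^{\lambda y^2/2}+o(1)\}.\tag{11}$$
Define the entire function
$$F(\zeta)=E_\xi\Big[\mathbf 1_{\|\xi\|^2\le C_2M}\,e^{-(1-\zeta^2)\xi^T\Sigma\xi/2}\,E\big[\tilde\Psi e^{i\langle\xi,Y_v+\zeta Y_w\rangle}\big]\Big].$$
By (8), with $b=iw\otimes\xi$ and $a=iv\otimes\xi$, Lemma 2.4 applies to $F$. For real $|\tau|\le1$ and large $C_2$,
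$$F(\tau)=E\Big[\tilde\Psi\prod_i\chi(U^\tau_i)\Big]+O(2^{-M}),\qquad U^\tau=Y_v+\tau Y_w+\sqrt{1-\tau^2}\,G.$$
So the left side of (b) is at most $2F(1)+O(2^{-M})$.

Now let $|\tau|\le\eta$. By (5), at a further cost $O(2^{-M})$ we may assume $\|Y_w\|^2+\|G\|^2\le C_3M$. Then $\|U^\tau\|^2=O(M)$ and $\|U^\tau-U^0\|^2=o(M)$. Let $T$ collect the coordinates where $|U_i^\tau|$ exceeds a level that tends to infinity slowly. Then $|T|=o(M)$, and (11) gives
$$\prod_i\chi(U_i^\tau)\le e^{o(M)}e^{\lambda\|U^0_{T^c}\|^2/2}.$$
Sum over $T$ and apply (7), then Lemma 2.4. The additive errors are harmless because $\det(1-\lambda\Sigma)^{-1/2}\ge2^{-M/2}$. ∎

The next lemma combines Marton's sequential coupling [16] with the truncation estimate used in importance sampling [11].

*Lemma 3.5:* Let $P$ be a probability on a Euclidean space, let $P^{\otimes s}(\mathcal C)=e^{-D}>0$, and let $n\ge2$. An $s\times n$ array of independent samples of $P$ can be coupled with a point $y\in\mathcal C$ so that the expected number of $j$ for which $y_j$ does not occur in row $j$ is at most
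$$2(D+s)/\log n+sn^{-1/4}.$$

*Proof:* Generate $y$ from $P^{\otimes s}(\cdot\mid\mathcal C)$ one coordinate at a time. Let $h$ be the conditional density of $y_j$ with respect to $P$. Insert $y_j$ at a uniform position among $n-1$ fresh samples. The resulting row has density $n^{-1}\sum_kh(\xi_k)$ with respect to $P^{\otimes n}$.

Split $h$ at height $\sqrt n$ and use the variance of its lower part. The total variation distance from this row to $P^{\otimes n}$ is at most
$$n^{-1/4}+\int_{h>\sqrt n}h\,dP\le n^{-1/4}+\frac2{\log n}\Big(1+\int h\log h\,dP\Big).$$
Conditionally on the past, couple the row maximally with one of law $P^{\otimes n}$. These latter rows are independent. By the chain rule, the expected values of $\int h\log h\,dP$ sum to $D$. ∎

*Proof for Theorem 3.1:* We first bound the deviation of one vector, which is a Johnson–Lindenstrauss (J-L) property, and deduce (i) by the net argument of [6]. We then construct a sparse vector that proves (ii). Note that $s=o(M)$ and $\log N=o(M)$.

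**1) J-L property.** Let $X_j$ be the columns of $\sqrt M\Phi$. Let $\mathcal E_n$ be the event that
$$\big|X_j^T\Gamma_M^lX_{j'}-\mathbf 1_{j=j'}\operatorname{tr}\Gamma_M^{l+1}\big|\le M/n\qquad\text{for all }j,j'\text{ and }0\le l\le n.$$
Each form $X_j^T\Gamma_M^lX_{j'}$ involves at most $2M$ variables, with Lipschitz constants $O_n(1)$. Its mean is within $O_n(1)$ of the displayed center. By (F2), $\Pr[\mathcal E_n^c]\le e^{-c_nM}$ eventually.

We claim that for all $\delta,\epsilon_0>0$ there is $n$ such that, for all $M\ge n$ and all unit vectors $u$,
$$\Pr\big[\mathcal E_n,\ |\|\Phi u\|^2-1|\ge\delta\big]\le e^{-M(I(\delta)-\epsilon_0)}.\tag{12}$$
Suppose that counterexamples exist with $n\to\infty$. Pass to a subsequence along which the $j$-th largest modulus of an entry of $u$ converges for every $j$. Given $\epsilon>0$, there are a fixed $k$ and a sequence $k'\to\infty$ such that the entries of ranks $k+1,\dots,k'$ form a vector $u'$ of norm at most $\epsilon$. Then $\tilde u=u-u'=v+w$ is as in Lemma 3.4.

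On $\mathcal E_n$, the power series of $B$ gives $Y_v^TBY_v=\|v\|^2\operatorname{tr}(B\Gamma_M)+o(M)$. Convexity of $t\mapsto-\log\det(1-\lambda t\Gamma_M)$ gives
$$\|v\|^2\operatorname{tr}(B\Gamma_M)-\log\det(1-\lambda\Sigma)\le-\log\det(1-\lambda\|\tilde u\|^2\Gamma_M).$$
By Lemma 3.4(b) and (6), for either sign of $\lambda$,
$$E\big[\mathbf 1_{\mathcal E_n}e^{\lambda\|Y_{\tilde u}\|^2/2}\big]\le e^{M\ell(\lambda\|\tilde u\|^2)+o(M)}.$$
By (5), $\|\Phi u'\|\le C\epsilon$ except with probability $e^{-MI(\delta)}$.

For $\lambda>0$ we have $\ell(-\lambda)+\lambda/2\le\ell(\lambda)-\lambda/2$. Chernoff's inequality, applied to both tails, therefore bounds the left side of (12) by
$$\exp\big(-M[\lambda(1+\delta)/2-\ell(\lambda)-C_\lambda\epsilon-o(1)]\big).$$
Choose $\lambda$ nearly optimal in (4), and then $\epsilon$ small. This contradiction proves (12).

**2) RIP.** Take an $\epsilon$-net of the unit sphere on each support of size $s$. The union of these nets has at most $\binom Ns(3/\epsilon)^s=e^{(\alpha+o(1))M}$ points, and
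$$\delta_s(\Phi)\le(1-2\epsilon)^{-1}\max_{u\in\text{net}}\big|\|\Phi u\|^2-1\big|.$$
If $\alpha<I(\delta)$, then $\alpha<I((1-2\epsilon)\delta)$ for small $\epsilon$. A union bound in (12), together with the bound on $\Pr[\mathcal E_n^c]$, proves (i).

**3) Failure beyond the threshold.** Let $\alpha>I(\delta)$. There are $\lambda\in(0,\sigma^{-2})$ and $\beta>0$ such that, with $\alpha_1=\lambda\ell'(\lambda)-\ell(\lambda)$,
$$\alpha_1+\beta<\alpha,\qquad2\ell'(\lambda)+2\sigma^2\beta>1+\delta.\tag{13}$$
To see this, take $\delta'>\delta$ with $I(\delta')<\alpha$. If $2\ell'(\lambda)=1+\delta'$ has a solution, use it with a small $\beta$. Otherwise take $\lambda$ near $\sigma^{-2}$ and $\beta=\lambda(1+\delta'-2\ell'(\lambda))/2$.

Fix a small $\epsilon>0$, and take $a$ from Lemma 2.2 with $V_0=2\beta M/s$. Its length $m$ is $o(M)$.

*a) Reduction to independent blocks.* Choose $m'=o(M)$ with $m+\log N=o(m')$. Call the first $m$ entries of a column its *head*, and the last $M-m'$ entries its *body*. Retain only the heads and bodies of every $q$-th column of $\sqrt M\Phi$. Let $U$ be the largest norm of the image of an $s$-sparse unit vector under this submatrix.

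As a function of the initial state of a block of length $l$, the quantity $U$ is $C4^{dl}$-Lipschitz. Apply Lemma 2.3 to $\Xi=\min\{1,(U-\sqrt{(1+\delta)M})_+\}$. The error is at most
$$CN\big(4^{dm}\theta^{m'/3}+4^{dM}\theta^{(q-1)M/3}\big),$$
which tends to zero for a large fixed $q$. We may thus assume that all heads and bodies are independent. It suffices to show that $U^2/M$ then exceeds a constant larger than $1+\delta$ with probability tending to one.

*b) Heads.* Keep the columns whose head satisfies $\langle a,\cdot\rangle\ge(1-\epsilon)V$. Their number is binomial, with mean at least
$$s\exp\big([\alpha-(1+4\epsilon)\beta-o(1)]M/s\big).$$
For small $\epsilon$, at least $se^{(\alpha_1+2\epsilon)M/s}$ columns are kept, with probability tending to one. Give coefficient $s^{-1/2}$ to any $s-o(s)$ of them. Projecting on $a$ shows that their heads contribute at least
$$\big(2\sigma^2\beta(1-\epsilon)^2-o(1)\big)M\tag{14}$$
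to the squared norm. The bodies of the kept columns are still independent, with their original law.

*c) A tilted law for $s$ bodies.* In c) and d) we write $M$ for the length of a body, which changes only the $o(M)$ terms. Let $X_1,\dots,X_s$ be independent bodies. For $J\subset\{1,\dots,s\}$ put
$$t=|J|/s,\qquad Y_J=s^{-1/2}\sum_{j\in J}X_j,\qquad A_t=\lambda\big(1-(1-t)\lambda\Gamma_M\big)^{-1},$$
and write $Y$ for the full sum. Both (5) and Lemma 3.4(a) hold for these sums. Indeed, by Lemma 2.3 independent columns are weak limits of widely spaced columns, and neither statement restricts $N$.

Draw $\xi\sim N(0,A_0)$, conditioned on $s\psi(\xi/\sqrt s)\le s^{-1/4}M$. This condition has probability tending to one, since its left side has mean $O(M/\sqrt s)$. Given $\xi$, tilt each $X_j$ independently by the density $e^{\langle\xi,X_j\rangle/\sqrt s}/Z(\xi/\sqrt s)$. Let $\nu$ be the resulting law of $(X_1,\dots,X_s)$. Let $H$ be its density, and $H_J$ the density of its $J$-marginal, with respect to the untilted law.

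The lower bound of Lemma 2.1, a Gaussian integral and (6) give
$$H_J\le\exp\Big(\tfrac12Y_J^TA_tY_J+M\ell((1-t)\lambda)-M\ell(\lambda)+o(M)\Big).\tag{15}$$
Since $\sigma^2t\|A_t\|\le\lambda\sigma^2<1$, Lemma 3.4(a) applies to $(1+\kappa)A_t$ for small $\kappa>0$. Uniformly in $J$,
$$\begin{aligned}M^{-1}\log EH_J^{1+\kappa}&\le\ell((1+\kappa t)\lambda)+\kappa\ell((1-t)\lambda)-(1+\kappa)\ell(\lambda)+o(1)\\&\le\kappa t\alpha_1+C\kappa^2+o(1).\end{aligned}\tag{16}$$
The second line uses $\ell((1-t)\lambda)\le(1-t)\ell(\lambda)$.

We claim that there is a set $\mathcal A$, with $\nu(\mathcal A)\to1$, on which for all $J$
$$H_J\le e^{(t\alpha_1+o(1))M},\qquad\|Y\|^2\ge(2\ell'(\lambda)-o(1))M,\qquad\|Y_J\|^2\le C_4tM.\tag{17}$$
For the first bound, (16) and Markov's inequality show that $\nu[H_J>e^{(t\alpha_1+\eta)M}]$ is exponentially small for each fixed $\eta>0$. There are only $2^s=e^{o(M)}$ sets $J$, so we may take a union bound and let $\eta\to0$ slowly.

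For the second bound, (15) with $t=1$ and Lemma 3.4(a) give
$$E_\nu e^{-\kappa\|Y\|^2/2}\le e^{M(\ell(\lambda-\kappa)-\ell(\lambda))+o(M)},$$
and we apply Markov's inequality with small $\kappa$. By (5), for large $C_4$ the third bound fails with untilted probability at most $e^{-(\alpha_1+1)M}$. The first bound, applied to $H$, transfers this to $\nu$.

*d) Finding such bodies.* Let $K=\lceil e^{\alpha_1M/s}\rceil$, and consider $s$ packets of $K$ independent bodies each. Let $W$ be the average of $H\mathbf 1_{\mathcal A}$ over the $K^s$ ways of selecting one body from each packet. Then $EW=\nu(\mathcal A)$. The fraction of pairs of selections that agree exactly on $J$ is at most $K^{-|J|}$. Hence, by (17),
$$EW^2\le\sum_JK^{-|J|}E[H\mathbf 1_{\mathcal A}H_J]\le e^{o(M)}.$$
By Cauchy–Schwarz, the event $\mathcal C$ that some selection lies in $\mathcal A$ has probability at least $e^{-o(M)}$.

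Apply Lemma 3.5 with $P$ the law of a packet and $n=\lceil e^{\epsilon M/s}\rceil$. This requires $sKn$ bodies, which b) supplies. The expected number of missing packets is $o(s)$. So, with probability tending to one, all but $o(s)$ members of some point of $\mathcal A$ are bodies of distinct kept columns.

By the third bound in (17), omitting the missing members changes $Y$ by $o(\sqrt M)$ in norm. Adding (14), we obtain
$$U^2/M\ge2\ell'(\lambda)+2\sigma^2\beta(1-\epsilon)^2-o(1).$$
For small $\epsilon$, (13) now proves (ii). ∎

*Proof for Theorem 3.2:*

**1) CE maps.** For a unit vector $u$, write $\|Y_u\|^2=K_1+K_2$, where $K_1=\sum_i\min((Y_u)_i^2,R^2)$. The squared Lipschitz constants of $K_1$ sum to at most $4R^2M$, so (F2) applies to it. By (5),
$$Ee^{K_2/(4\sigma^2)}\le\sum_T\big(\sqrt2\,e^{-R^2/(4\sigma^2)}\big)^{|T|}\le\exp\big(\sqrt2Me^{-R^2/(4\sigma^2)}\big),$$
where $T$ now ranges over all row sets. For a large fixed $R$ this gives $EK_2\le\delta M/8$ and $\Pr[K_2>\delta M/8]\le e^{-cM}$.

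Also $E\|\Phi u\|^2=1+O(\theta^M)$. For large $M$, therefore, $|\|\Phi u\|^2-1|\le\delta/2$ except with probability $3e^{-cM}$. A union bound over $1/4$-nets, with at most $\binom Ns9^s$ points in total, proves (i) after decreasing $c$.

**2) Other maps.** Let $O$ be an open interval on which the density of $z_0$ is bounded below, and let $\epsilon>0$. We first find $z^*\in O$ whose orbit converges to a cycle with Lyapunov exponent below $\epsilon$. The classical results used here are in [17, Ch. II–III].

Suppose no iterate of $O$ contains $1/2$. As $f$ has no wandering intervals, some point of $O$ then converges to a non-repelling cycle, and we are done.

Otherwise some $f^n(O)$ is a neighborhood of $1/2$. If $f$ has a non-repelling cycle, that cycle attracts $1/2$ by Singer's theorem, and we are done again. If all cycles are repelling, Nowicki and Sands [18] show that failure of CE forces the infimum of their exponents to be zero. By the theorem of Misiurewicz and Mañé, cycles avoiding a neighborhood of $1/2$ have exponents bounded away from zero. So a cycle with exponent below $\epsilon$ meets $f^n(O)$, which gives $z^*$.

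Let $q$ be the period of the cycle. Near the cycle, $|(f^q)'|\le e^{\epsilon q}$. For each small $\eta>0$ there is thus $c_\eta>0$ such that
$$|z_0-z^*|\le c_\eta e^{-2\epsilon dM}\quad\Longrightarrow\quad|z_k-f^k(z^*)|\le\eta\ \text{ for all }k\le2dM.$$
When $q$ divides $M$, the first two columns of $\Phi$ then differ in norm by at most $(2\eta+o(1))/\varsigma$. For small $\eta$ this forces $\delta_2(\Phi)>\delta$. The event has probability at least $ce^{-2\epsilon dM}$, and $\epsilon$ was arbitrary. ∎

## IV. COMPARISON WITH RANDOM MATRICES

The experiments of [21] found nearly equal performance for chaotic, Gaussian and Bernoulli matrices. Their RIP thresholds can now be compared exactly. Put
$$I_0(\delta)=\tfrac12\big(\delta-\log(1+\delta)\big).$$
For independent signs the proof of Theorem 3.1 applies with $S\equiv1$ and $\sigma=1$, and gives $I=I_0$. Gaussian matrices have the same threshold. For them, (12) is the chi-square tail bound, with no need for $\mathcal E_n$, and steps 3b)–3d) are unchanged.

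*Corollary 4.1:* Let $r=4$. For every $d\ge1$ and $0<\delta<1$, the threshold in Theorem 3.1 is
$$M=\frac{2s\log(N/s)}{\delta-\log(1+\delta)}.$$

*Proof:* Both $f$ and the arcsine law $\mu$ are invariant under $z\mapsto1-z$. Hence $x_k$ is symmetric conditionally on all later samples, so $S\equiv1$. Since $|x_k|\le\sqrt2$, successive conditioning gives $Z(a)\le e^{\|a\|^2}$ for real $a$. Thus $\sigma^2\le2$. The unconstrained maximizer in (4) is $\lambda=\delta/(1+\delta)<1/2$, so $I(\delta)=I_0(\delta)$. ∎

In this range, $d=1$ has the same threshold as $d=15$, with one fifteenth of the iterations. The exponent $I_0(\delta)$ also exceeds the exponent $\delta^2/4-\delta^3/6$ used in [21].

For a general CE parameter, Jensen's inequality in (4) gives $I(\delta)\le I_0(\delta)$. Equality at $\delta>0$ holds exactly when $S\equiv1$ and $\delta(\sigma^2-1)\le1$. Moreover
$$I(\delta)=\frac{\delta^2}{4\sum_{k\in\mathbb Z}\gamma_k^2}+O(\delta^3).$$
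For small $\delta$, correlations therefore multiply the required number of rows by about $\sum_k\gamma_k^2$.

The constant $\sigma$ cannot be removed from (4). Take $r=4$ and $d=1$, so that $x_k=-\sqrt2\cos(2\pi2^k\vartheta)$ with $\vartheta$ uniform on $[0,1]$. On the event $\vartheta\le2^{-n}$ we have $-\sum_{k<n}x_k\ge\sqrt2n-C$. Testing with $a_k=-\sqrt2\log2$ for $k<n$ gives $\sigma^2\ge1/\log2$. So $I(\delta)<I_0(\delta)$ for $\delta>\log2/(1-\log2)$, although the samples are uncorrelated.

## V. CONCLUSION

For a Collet–Eckmann Logistic map, sampled at a multiple of the period of its attractor, the chaotic matrix has a sharp RIP threshold as $s$ and $N/s$ tend to infinity. The threshold depends on the orbit only through its power spectrum and its sub-gaussian constant. For $r=4$ and $\delta<1$ it is the Gaussian threshold, even when no sample is discarded. For parameters that are not Collet–Eckmann, the failure probability is not exponentially small. We leave open whether it can still tend to zero for some of them.
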